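# A one-substitution proof of the transformation theorem for consistent loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract**: Tyralis and Papacharalampous characterized the functionals associated with loss functions $S(g(z),g(y))$ and identification functions $V(g(z),g(y))$. Their argument composes Osband's revelation principle with two theorems on transformed realizations. We prove the characterization by a single substitution in the definitions. The substitution treats loss and identification functions, strict and non-strict properties, and both directions of each equivalence at once. The three theorems that previously served as inputs become special cases. The proof also identifies the class of distributions on which the converse statements hold, and an example shows that the original definition of this class needs a small correction.

**Keywords**: consistent scoring function; elicitable functional; identification function; revelation principle.

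## 1. Introduction

Predictions and realizations are often compared on a transformed scale, such as the logarithmic one. The transformation changes the target of the prediction. If a loss function $S(z,y)$ elicits a functional $T$, then $S(g(z),g(y))$ elicits $g^{-1}(T(F^{(g)}))$, where $F^{(g)}$ is the distribution of the transformed outcome. This statement, with its converse and its analogue for identification functions, is the central result of Tyralis and Papacharalampous [1, Remark 1].

The proof in [1] transforms one variable at a time and follows each property through the two steps. When both variables are transformed together, the defining conditions before and after the transformation are the same assertions, so the properties need no individual treatment. This observation has two consequences:

a. A direct proof: One paragraph proves Theorem 1, which contains Remark 1 and Theorems 2–4 of [1]. It uses no earlier result on loss or identification functions.

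b. The scope of the converses: The converse statements require the two classes of distributions to correspond under $g$. This correspondence is asserted in [1], but it can fail for the classes as printed there. It always holds once an unnecessary restriction is deleted (Corollary 1).

Earlier work is discussed in Section 2, and definitions are given in Section 3. Section 4 states the results and Section 5 applies them. Sections 6 and 7 compare the proofs and summarize. Appendix A contains the proofs.

## 2. Literature review

We use the framework of [2] and [3]. Bijective transformations of the prediction are the subject of the revelation principle of Osband [4]. It appears in [2, Theorem 4] for loss functions and in [5] for identification functions.

For transformations of the realization, the closest work before [1] is the transformation principle of Brehmer, Gneiting, Schlather and Strokorb [6, Proposition 2.4]. It states the forward implication for $S(z,g(y))$. It also pairs a class of distributions with its image under $g$, a device that we adopt. Related results concern equivariant functionals [7] and transformed proper scoring rules ([8], [9]).

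Theorems 3 and 4 of [1] treat transformed realizations in loss and identification functions, respectively. Each is proved in three passes: a computation for the non-strict property, an inspection for strictness, and a second application for the converse. Remark 1 of [1] is then deduced by composition with the revelation principle. A derivation from [6] would have the same structure. It would apply the transformation principle to $g$ and to $g^{-1}$, compose with the revelation principle, and repeat the argument for identification functions.

## 3. Notation and definitions

### 3.1 Distributions and functionals

Random variables are underlined. Realization domains $I,I'$ are Borel subsets of Euclidean spaces, and prediction domains $D,D'$ are nonempty subsets of Euclidean spaces. Functions of the realization are Borel measurable. The inverse of a Borel bijection $I\to I'$ is again Borel [10, Corollary 15.2]. This standard fact serves only to make $g^{-1}$ admissible, as the converses in [1] also require. For non-Borel domains, everything below holds unchanged whenever $g^{-1}$ is measurable.

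A functional $T$ on a class $\mathcal F$ of distributions on $I$ assigns a set $T(F)\subseteq D$ to each $F\in\mathcal F$. The letter $W$ stands for either a loss function $D\times I\to\mathbb R$ or a candidate identification function $D\times I\to\mathbb R^m$. As usual, $\mathbb E_F[W(z,\underline y)]$ is the expectation of $W(z,\underline y)$ for any random variable $\underline y\sim F$.

### 3.2 Consistency and identification

Consider the following conditions on a triple $(t,z,F)\in D\times D\times\mathcal F$:

$$t\in T(F)\ \Rightarrow\ \mathbb E_F[W(t,\underline y)]\le \mathbb E_F[W(z,\underline y)] \tag{3.1}$$

$$t\in T(F)\ \text{ and }\ \mathbb E_F[W(t,\underline y)]= \mathbb E_F[W(z,\underline y)]\ \Rightarrow\ z\in T(F) \tag{3.2}$$

$$z\in T(F)\ \Rightarrow\ \mathbb E_F[W(z,\underline y)]=0 \tag{3.3}$$

$$\mathbb E_F[W(z,\underline y)]=0\ \Rightarrow\ z\in T(F) \tag{3.4}$$

**Definition 1** ([2], [3]): The function $W$ has one of the following *four properties* for $T$ on $\mathcal F$ if the expectations exist and the listed conditions hold for every triple:

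a. Consistency: (3.1).

b. Strict consistency: (3.1) and (3.2).

c. Being an identification function: (3.3).

d. Being a strict identification function: (3.3) and (3.4).

The functional $T$ is *elicitable* if some $W$ has property (b), and *identifiable* if some $W$ has property (d).■

Expectations may be required to be finite, or may be allowed to be infinite. The results hold under either convention.

## 4. Transforming predictions and realizations in one step

### 4.1 Characterization of transformed loss and identification functions

Let $h:D\to D'$ be a bijection and let $g:I\to I'$ be measurable. For $\underline y\sim F$, let $F^{(g)}$ be the distribution of $g(\underline y)$. Let $\mathcal G$ be any class of distributions on $I$, with image

$$\mathcal G':=\{F^{(g)}:F\in\mathcal G\}. \tag{4.1}$$

Given a function $W$ on $D'\times I'$ and a functional $T$ on $\mathcal G'$ whose values are subsets of $D'$, define

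$$\widetilde W(z,y):=W(h(z),g(y)),\qquad \widetilde T(F):=h^{-1}\big(T(F^{(g)})\big). \tag{4.2}$$

The two results below are proved in Appendix A.

**Theorem 1**: In this setting:

a. $W$ has any given one of the four properties for $T$ on $\mathcal G'$ if and only if $\widetilde W$ has that property for $\widetilde T$ on $\mathcal G$.

b. If $T$ is elicitable (identifiable) on $\mathcal G'$, then $\widetilde T$ is elicitable (identifiable) on $\mathcal G$. If $g$ is a bijection, the converse holds.■

In [1], the starting point is the class on which $T$ is defined. The corollary puts Theorem 1 in that form.

**Corollary 1**: Let $T$ be defined on a class $\mathcal F$ of distributions on $I'$.

a. If $\mathcal G'\subseteq\mathcal F$, then each of the four properties, as well as elicitability and identifiability, passes from $(W,T)$ on $\mathcal F$ to $(\widetilde W,\widetilde T)$ on $\mathcal G$.

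b. If $g$ is a bijection and $\mathcal G'=\mathcal F$, then these six implications are equivalences, and $F\mapsto F^{(g)}$ is a bijection from $\mathcal G$ to $\mathcal F$.

c. If $g$ is a bijection, then $\mathcal G'=\mathcal F$ holds for the class

$$\mathcal G=\{F\text{ on }I: F^{(g)}\in\mathcal F\}. \tag{4.3}$$

■

### 4.2 Recovering the earlier statements

Table 1 lists the choices of $h$ and $g$ that give the statements of [1]. As in the proofs in [1], a transformed functional is regarded as a function of the distribution $F$ of the untransformed outcome.

Table 1. Special cases of Corollary 1.

| Statement in [1] | Choice | $\widetilde W(z,y)$ | $\widetilde T(F)$ |
|---|---|---|---|
| Remark 1 (a)–(f) | $h=g$ | $W(g(z),g(y))$ | $g^{-1}(T(F^{(g)}))$ |
| Theorems 3 and 4 | $h=\mathrm{id}$ | $W(z,g(y))$ | $T(F^{(g)})$ |
| Theorem 2 (revelation principle) | $g=\mathrm{id}$ | $W(h(z),y)$ | $h^{-1}(T(F))$ |

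The class printed in [1] for the first two rows is

$$\mathcal F^{(g)}=\{F\text{ on }I: F\in\mathcal F\text{ and }F^{(g)}\in\mathcal F\}. \tag{4.4}$$

Corollary 1a with $\mathcal G=\mathcal F^{(g)}$ gives all the forward implications. The converses in [1] rest on the assertion, made in its Theorems 3d and 4d, that a bijection $g$ puts $\mathcal F^{(g)}$ and $\mathcal F$ in one-to-one correspondence. Whenever $F\mapsto F^{(g)}$ does so, Corollary 1b gives all the converses.

By Corollary 1c, the correspondence is automatic if the restriction $F\in\mathcal F$ is deleted from (4.4). Every clause of the statements in Table 1 then holds without an added hypothesis. If the restriction is kept, the converses can be false.

**Example 1**: Let all domains be $\mathbb R$ and let $g(u)=h(u)=-u$. Write $\delta_u$ for the point mass at $u$, and put $M=(\delta_0+\delta_2)/2$. Let $T$ be the variance on $\mathcal F=\{\delta_0,\delta_2,M\}$, so that $T(\delta_0)=T(\delta_2)=\{0\}$ and $T(M)=\{1\}$. The class (4.4) is $\{\delta_0\}$, which is not in bijection with $\mathcal F$. Moreover, $\widetilde T(\delta_0)=\{0\}$.

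Take $S(z,y)=(z-y)^2$ and $V(z,y)=z-y$. Under $\delta_0$, the expectations of $\widetilde S$ and $\widetilde V$ are $z^2$ and $-z$. Hence $\widetilde S$ is strictly consistent and $\widetilde V$ is a strict identification function for $\widetilde T$ on $\{\delta_0\}$. At $\delta_2$, however, $S$ violates (3.1) and $V$ violates (3.3).

In fact, $T$ is neither elicitable nor identifiable on $\mathcal F$, by the usual level-set argument ([2], [4]). A strictly consistent $U$ would satisfy $U(0,y)<U(1,y)$ for $y=0,2$, and averaging contradicts (3.1) at $M$. A strict identification function $U$ would satisfy $U(0,0)=U(0,2)=0$, and averaging contradicts (3.4) at $M$. Thus all six converses fail. They also fail for $h=\mathrm{id}$.■

The condition $\mathcal G'=\mathcal F$ cannot be weakened in a statement that covers all $T$ and $W$.

**Example 2**: Suppose that $\mathcal G'\subsetneq\mathcal F$ and that $a,b$ are distinct points of $D'$. Let $T=\{a\}$ on $\mathcal G'$ and $T=\{b\}$ on the rest of $\mathcal F$. The indicator $W(z,y)=\mathbb 1(z\ne a)$ has all four properties on $\mathcal G'$, so $\widetilde W$ has all four on $\mathcal G$. On $\mathcal F$, it violates both (3.1) and (3.3), so it has none of them.■

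## 5. Application

Let $g$ be a measurable bijection from $I\subseteq\mathbb R$ onto an interval $I'$, and let $\mathcal F$ consist of the distributions on $I'$ with finite second moment. For a member of $\mathcal F$ with mean $\mu$ and variance $\sigma^2$, the expectations of $(z-\underline y)^2$ and $z-\underline y$ are $(z-\mu)^2+\sigma^2$ and $z-\mu$. These functions therefore elicit and identify the mean.

By Corollary 1 with $h=g$, the functions $(g(z)-g(y))^2$ and $g(z)-g(y)$ elicit and identify the $g$-transformed expectation $g^{-1}(\mathbb E_F[g(\underline y)])$ of [1]. They do so on the class of all $F$ with $\mathbb E_F[g(\underline y)^2]<\infty$.

This class can be larger than (4.4). Let $g=\log$ and $P(\underline y>u)=1/u$ for $u\ge1$. This distribution has infinite mean, so (4.4) excludes it. Since $\log\underline y$ is standard exponential, (4.3) includes it, and the expected squared logarithmic error is uniquely minimized at $z=e$.

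## 6. Discussion

The earlier proof is already elementary, and ours rests on the same basic fact: an expectation can be computed from any random variable with the right distribution. That fact is built into the notation $\mathbb E_F$, and [1] invokes it as the law of the unconscious statistician. The simplification lies in the rest of the argument, as Table 2 shows.

Table 2. Steps needed for the central result.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Transforming the realization | Chain of relations between expectations | One substitution |
| Transforming the prediction | Revelation principle, cited | The same substitution |
| Strictness | Inspection of the equality case | No further step |
| Identification functions | A second theorem and proof | No further step |
| Converse for a given function | Second application, to the inverse map | No further step |
| Combining the transformations | Composition through an intermediate functional | No further step |

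The proof never uses the particular form of (3.1)–(3.4). It therefore applies to any condition that is required for all triples and is expressed only through the distributions of $W(t,\underline y)$ and $W(z,\underline y)$ and through membership in $T(F)$. For instance, the expected loss may be replaced by a quantile of the loss.

## 7. Conclusions

Transforming predictions and realizations renames the quantified variables in the definitions of consistency and identification. This gives the central result of [1] directly, together with its two supporting theorems and the revelation principle. The forward implications hold whenever the transformed distributions lie in the class of the original functional. For bijective transformations, the converses hold when the transformed distributions exhaust that class.

## Appendix A Proofs

**Proof of Theorem 1**: For $t,z\in D$ and $\underline y\sim F\in\mathcal G$, put $t'=h(t)$, $z'=h(z)$ and $\underline y'=g(\underline y)$, so that $\underline y'\sim F':=F^{(g)}$. The definitions (4.2) read

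$$\widetilde W(z,\underline y)=W(z',\underline y'),\qquad z\in\widetilde T(F)\iff z'\in T(F'), \tag{A.1}$$

and likewise for $t$. Hence each of (3.1)–(3.4), including the existence of its expectations, is the same assertion for $(\widetilde W,\widetilde T)$ at $(t,z,F)$ as for $(W,T)$ at $(t',z',F')$. As $(t,z,F)$ runs through $D\times D\times\mathcal G$, the triple $(t',z',F')$ runs through all of $D'\times D'\times\mathcal G'$. This proves (a), and with it the first half of (b). If $g$ is a bijection, every function $U$ on $D\times I$ equals $\widetilde W$ for $W(z',y')=U(h^{-1}(z'),g^{-1}(y'))$, so (a) gives the second half as well.■

**Proof of Corollary 1**: Every property in Definition 1 passes from $\mathcal F$ to its subclass $\mathcal G'$. Theorem 1 therefore gives (a) and the equivalences in (b). If $g$ is a bijection, then $F\mapsto F^{(g)}$ is a bijection from all distributions on $I$ to all distributions on $I'$, with inverse $F'\mapsto (F')^{(g^{-1})}$. This gives (c) and the rest of (b).■

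## References

[1] H. Tyralis, G. Papacharalampous. Variable transformations in consistent loss functions. arXiv:2502.16542, 2025.

[2] T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association* 106 (2011), 746–762.

[3] T. Fissler, J. F. Ziegel. Higher order elicitability and Osband's principle. *The Annals of Statistics* 44 (2016), 1680–1707.

[4] K. H. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley, 1985.

[5] T. Dimitriadis, T. Fissler, J. Ziegel. Osband's principle for identification functions. *Statistical Papers* 65 (2024), 1125–1132.

[6] J. R. Brehmer, T. Gneiting, M. Schlather, K. Strokorb. Using scoring functions to evaluate point process forecasts. arXiv:2103.11884, version of March 2021.

[7] T. Fissler, J. F. Ziegel. Order-sensitivity and equivariance of scoring functions. *Electronic Journal of Statistics* 13 (2019), 1166–1211.

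[8] S. Allen, D. Ginsbourger, J. Ziegel. Evaluating forecasts for high-impact events using transformed kernel scores. arXiv:2202.12732, 2022.

[9] R. Pic, C. Dombry, P. Naveau, M. Taillardat. Proper scoring rules for multivariate probabilistic forecasts based on aggregation and transformation. arXiv:2407.00650, 2024.

[10] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
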